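# Stable slope theorems and continuous families of facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the Two Slope Theorem of Gomory and Johnson, and its extension to $k$ rows by Basu, Hildebrand, Köppe and Molinaro, to two inequalities. The first concerns a continuous piecewise linear minimal function $\pi$ with affinely independent gradients. Any valid function that is within $\varepsilon$ of being tight on all solutions tight for $\pi$ lies within a constant times $\varepsilon$ of $\pi$. For one row and $m$ pieces the constant is $4m+1$, and the order $m$ is best possible.

The second inequality holds for every continuous minimal function $\pi$. It bounds the distance between two valid functions with midpoint $\pi$ in terms of a finite-difference *slope defect* and, when $k\ge2$, the modulus of continuity of $\pi$. For Lipschitz functions the bound grows like the $k$th root of the defect, and this exponent is optimal. Zero defect implies extremality, and it holds for a residual set of continuous minimal functions that are nowhere differentiable. We also show that, in the uniform norm, the space of continuous facets is contractible, so any two of them are joined by a curve of facets.

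## Background, earlier work, and what this paper adds

The Two Slope Theorem of Gomory and Johnson [1, 2] says that a continuous piecewise linear minimal function with two slopes is a facet of the one-row infinite group problem. Cornuéjols and Molinaro [3] proved a three-slope theorem for two rows. Basu, Hildebrand, Köppe and Molinaro [4] then proved the $(k+1)$-Slope Theorem: a continuous piecewise linear minimal function on $\mathbb R^k$ is a facet if it has at most $k+1$ gradients and does not factor through a linear map to $\mathbb R^{k-1}$. That theorem is the closest predecessor of this paper. The survey [9] describes the surrounding theory.

These theorems are exact statements. They do not say what happens when a competing inequality is only nearly tight, or when the slope condition fails on a small set. They also require piecewise linearity, although Basu, Conforti, Cornuéjols and Zambelli [5] showed that a continuous facet need not be piecewise linear. We address both limitations, for every number of rows and every right-hand side.

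Section 1 fixes notation. In Section 2 we prove the Excess Theorem. For a continuous piecewise linear minimal $\pi$ with affinely independent gradients, and any valid $\pi^*$, it gives
$$\|\pi^*-\pi\|\le C(\pi)\,\operatorname{exc}(\pi^*,\pi).$$
Here the excess is the supremum of the slack of $\pi^*$ over the solutions tight for $\pi$. The $(k+1)$-Slope Theorem follows from the case of zero excess.

In Section 3 we drop all hypotheses on pieces, gradients and differentiability. We attach a slope defect $\delta(\pi)\in[0,\infty]$ to each continuous minimal $\pi$ and prove the Defect Theorem. For one row it reads
$$\|\pi_1-\pi_2\|\le 4\,\delta(\pi)\qquad\text{whenever }\pi=\tfrac12(\pi_1+\pi_2)\text{ with }\pi_1,\pi_2\text{ valid}.$$
For any number of rows, it shows that functions of zero defect are extreme.

Section 4 is about families of facets. Gomory and Johnson [2, Section 3.7] expected that any two facets could be linked through intermediate facets, and gave one example. We prove this for continuous facets in the uniform norm. Our construction builds on the approximation theorems of Basu, Hildebrand and Molinaro [7] and Lebair and Basu [8], which treat one function at a time and a rational right-hand side. The new point is that the approximating facet can be made to depend continuously on the function approximated.

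Section 5 shows that the rates in both theorems are sharp in the senses stated in the abstract. It also shows that the Defect Theorem proves extremality for a residual set of continuous minimal functions, whereas the piecewise linear ones form a meagre set. Section 6 lists some open questions.

## 1. The group problem and its slopes

### 1.1. Paths and valid functions

Fix $k\ge1$, the group $G=\mathbb R^k/\mathbb Z^k$, and a right-hand side $f\ne0$ in $G$. We identify functions on $G$ with periodic functions on $\mathbb R^k$, and fix a representative of $f$ in the cube $Q=[0,1]^k$. We write $|x|$ for the maximum norm of a vector and $\|w\|$ for the supremum norm of a function. Integrals over $G$ use Lebesgue measure, of total mass 1.

A *path* is a finite list of elements of $G$, with repetitions allowed, whose sum is $f$. Its *$\pi$-cost* is the sum of the values of $\pi$ on the list. A function $\pi:G\to[0,\infty)$ is *valid* if every path has $\pi$-cost at least 1. A path of cost exactly 1 *lies on* $\pi$. As in [4], valid functions need not be continuous or measurable.

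### 1.2. Minimal functions, extreme functions and facets

A valid $\pi$ is *minimal* if no other valid function lies below it. It is *extreme* if it is not the midpoint of two distinct valid functions. It is a *facet* if it is the only valid function containing all the paths that lie on $\pi$. Facets are extreme, and extreme functions are minimal [4]. Extreme functions need not be facets [6].

Put $\Delta\pi(x,y)=\pi(x)+\pi(y)-\pi(x+y)$. We call $\pi$ *subadditive* if $\Delta\pi\ge0$, and *symmetric* if $\pi(x)+\pi(f-x)=1$ for all $x$. We use the following known result.

**Theorem 1.** *Minimality Theorem* [1, 4]: *A nonnegative function on $G$ is a minimal valid function if and only if it vanishes at $0$, is subadditive, and is symmetric. Every valid function lies above a minimal one.*

Thus minimal functions take values in $[0,1]$. For a symmetric function $w$, subadditivity is equivalent to
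$$w(x)+w(y)+w(z)\ge1\qquad\text{whenever }x+y+z=f.\tag{1}$$

Let $M$ be the set of continuous minimal functions. It is convex, and it is complete in the uniform norm. For $\pi\in M$ put $\omega(r)=\max\{\pi(y):|y|\le r\}$. By subadditivity this is the modulus of continuity of $\pi$.

Suppose $\pi\in M$ is the midpoint of valid functions $\pi_1,\pi_2$. Both are minimal, since lowering either would lower $\pi$. As $\pi_j\le2\pi$, subadditivity gives
$$|\pi_j(x+y)-\pi_j(x)|\le\max\{\pi_j(y),\pi_j(-y)\}\le2\omega(|y|).\tag{2}$$
In particular $\pi_1$ and $\pi_2$ are continuous.

### 1.3. Simplex slopes and frames

*Piecewise linear* will always mean continuous, with finitely many polyhedral pieces on each bounded set.

A Lipschitz function has *simplex slopes* if there are affinely independent vectors $g_0,\dots,g_k$ such that its gradient is almost everywhere one of them. They need not all occur. For $k=1$ this means at most two slopes. The functions in the $(k+1)$-Slope Theorem have simplex slopes, because their $k+1$ gradients positively span $\mathbb R^k$ [4, Section 2.4] and so cannot lie in an affine hyperplane.

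A *frame* is a list $U=(u_0,\dots,u_k)$ of vectors that span $\mathbb R^k$ and sum to zero. Any $k$ of them form a basis, and every $y$ is a nonnegative combination of them with coefficients $O(|y|)$.

Every simplex has a frame. Write the barycentric coordinates of a point $g$ with respect to $g_0,\dots,g_k$ as $a_i-g\cdot u_i$. These coordinates sum to 1 and determine $g$. Hence $(u_0,\dots,u_k)$ is a frame, and
$$\sum_i a_i=1,\qquad g_j\cdot u_i=a_i\ \ (j\ne i),\qquad g_i\cdot u_i=a_i-1.\tag{3}$$

We also need a standard fact about slopes at the origin.

**Lemma 1.** *Origin Lemma: Let $\pi$ be minimal and Lipschitz, and put $\sigma(u)=\operatorname{ess\,sup}_x\nabla\pi(x)\cdot u$. Then $\pi(hu)\le h\sigma(u)$ for $h\ge0$, and $\pi(hu)/h\to\sigma(u)$ as $h\downarrow0$.*

*Proof.* Integration along lines gives $\pi(x+hu)-\pi(x)\le h\sigma(u)$ for almost all $x$, and so for all $x$ by continuity. Take $x=0$. In the other direction, $\pi(hu)\ge\pi(x+hu)-\pi(x)$. Therefore $\liminf\pi(hu)/h\ge\nabla\pi(x)\cdot u$ at every point of differentiability. ∎

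## 2. A stable form of the $(k+1)$-Slope Theorem

### 2.1. Excess and tight segments

**Definition 1.** *Excess Definition: For $\pi$ minimal and $\pi^*$ valid, $\operatorname{exc}(\pi^*,\pi)$ is the supremum, over the paths lying on $\pi$, of their $\pi^*$-cost minus 1.*

A minimal function $\pi$ is a facet exactly when zero excess forces $\pi^*=\pi$.

Let $\pi$ be piecewise linear with simplex slopes, and let $a_i,u_i$ be as in (3). A segment $[x,x+tu_i]$ in $\mathbb R^k$, with $t\ge0$, is *tight* if $\pi(x+tu_i)-\pi(x)=a_it$. In a piece with gradient $g_j$, every segment parallel to some $u_i$ with $i\ne j$ is tight. A *chain* is a polygonal line made of tight segments, each traversed in either direction.

**Lemma 2.** *Chain Lemma: If $\pi$ is piecewise linear with simplex slopes, there is an integer $N$ such that every point of $Q$ is joined to $0$ by a chain of at most $N$ segments.*

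For $k=1$ we can take $N$ to be the number of linear pieces in $[0,1]$. The general case is proved in Appendix A.

### 2.2. The error bound

**Theorem 2.** *Excess Theorem: Let $\pi$ be a piecewise linear minimal function with simplex slopes, and let $N$ be as in the Chain Lemma. Then every valid $\pi^*$ satisfies*
$$\|\pi^*-\pi\|\le(4N+1)\operatorname{exc}(\pi^*,\pi).$$
*In particular $\pi$ is a facet. If $k=1$ and $\pi$ has $m$ pieces in $[0,1]$, the constant can be taken to be $4m+1$.*

*Proof.* We may assume that $\varepsilon=\operatorname{exc}(\pi^*,\pi)$ is finite.

(A) *Reduction to a minimal function.* Choose a minimal $\tilde\pi\le\pi^*$. Every path on $\pi$ has $\tilde\pi$-cost between $1$ and $1+\varepsilon$. The path $(x,f-x)$ lies on $\pi$, so
$$\pi^*(x)\le1+\varepsilon-\tilde\pi(f-x)=\tilde\pi(x)+\varepsilon .$$
It remains to show that $\|\tilde\pi-\pi\|\le4N\varepsilon$.

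(B) *Behavior on tight segments.* Let $[x,x+tu_i]$ be tight and let $n\ge1$. Consider the path consisting of $x$, of $n$ copies of $tu_i/n$, and of $f-x-tu_i$. By the Origin Lemma and (3), $n\pi(tu_i/n)\le a_it$. So the $\pi$-cost of this path is at most 1, and it lies on $\pi$. Using the symmetry of $\tilde\pi$ we obtain
$$0\le n\tilde\pi(tu_i/n)-\bigl(\tilde\pi(x+tu_i)-\tilde\pi(x)\bigr)\le\varepsilon.\tag{4}$$

Since $\pi$ is periodic and not constant, it has at least two gradients. So for each $i$, some piece with gradient other than $g_i$ contains a segment $[x,x+t_0u_i]$ with $t_0>0$. For $0<s\le t_0$, apply (4) with $n=\lfloor t_0/s\rfloor$ and $t=ns$. This gives
$$\tilde\pi(su_i)\le(1+\varepsilon)/n\le2(1+\varepsilon)s/t_0 .$$
By subadditivity, $\tilde\pi(y)=O(|y|)$ and $\tilde\pi$ is Lipschitz.

The Origin Lemma now shows that $\tilde a_i=\lim_{h\downarrow0}\tilde\pi(hu_i)/h$ exists. Letting $n\to\infty$ in (4), we find that on every tight segment
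$$0\le\tilde a_it-\bigl(\tilde\pi(x+tu_i)-\tilde\pi(x)\bigr)\le\varepsilon.\tag{5}$$

(C) *Comparison with $\pi$.* Put $\lambda=\sum_i\tilde a_i$. The numbers $\tilde a_i-\lambda a_i$ sum to zero, so there is a vector $q$ with $q\cdot u_i=\tilde a_i-\lambda a_i$ for all $i$. Define on $\mathbb R^k$
$$\Theta(x)=\tilde\pi(x)-\lambda\pi(x)-q\cdot x .$$
By (5), the values of $\Theta$ at the two ends of a tight segment differ by at most $\varepsilon$. Since $\Theta(0)=0$, we have $|\Theta|\le N\varepsilon$ on $Q$.

At a vertex $z$ of $Q$ we have $\Theta(z)=-q\cdot z$. By convexity, $|q\cdot x|\le N\varepsilon$ throughout $Q$. Hence $\|\tilde\pi-\lambda\pi\|\le2N\varepsilon$. Evaluating at $f$ gives $|1-\lambda|\le2N\varepsilon$, and so $\|\tilde\pi-\pi\|\le4N\varepsilon$. ∎

*Remark.* Transferring slopes from the origin along tight segments is the idea behind the proofs in [2] and [4]. Step (C) rests on the classical fact that simplices with the same outer normals are homothetic. It takes the place of the linear system and the Knaster–Kuratowski–Mazurkiewicz lemma used in [4].

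## 3. A slope theorem without derivatives

### 3.1. The slope defect

Fix a frame $U$. Given $x\in G$ and $h>0$, put $x_0=x$ and $x_{i+1}=x_i+hu_i$. Then $x_{k+1}=x$, so the points form a closed loop. For any function $w$, telescoping gives
$$\sum_{i=0}^k\Delta w(x_i,hu_i)=\sum_{i=0}^k w(hu_i).\tag{6}$$
The total slack around a loop therefore does not depend on where the loop starts. We measure how far this slack is from being carried by a single step.

**Definition 2.** *Slope Defect Definition: For $\pi\in M$, let $d_h(x)$ be the sum of the $k$ smallest of the $k+1$ numbers $\Delta\pi(x_i,hu_i)$. Put*
$$I_h(\pi)=\int_G d_h(x)\,dx,\qquad \delta_U(\pi)=\liminf_{h\downarrow0}\frac{I_h(\pi)}{h}.$$

For $k=1$ and $U=(1,-1)$ we write simply
$$\delta(\pi)=\liminf_{h\downarrow0}\frac1h\int_0^1\min\{\Delta\pi(x,h),\,\Delta\pi(x+h,-h)\}\,dx .$$
The definition involves no derivatives, and only one sequence of scales $h$ needs to be good. The next lemma explains the name.

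**Lemma 3.** *Gradient Lemma: Let $\pi$ be minimal and Lipschitz, and put $b_i(x)=\sigma(u_i)-\nabla\pi(x)\cdot u_i$. Then*
$$\delta_U(\pi)=\int_G\Bigl(\sum_i b_i(x)-\max_i b_i(x)\Bigr)dx.\tag{7}$$
*If $\pi$ has simplex slopes and $U$ is a positive multiple of the frame of the simplex, then $\delta_U(\pi)=0$.*

*Proof.* The quotients $\Delta\pi(x_i,hu_i)/h$ are nonnegative and uniformly bounded. By the Origin Lemma they tend to $b_i(x)$ wherever $\pi$ is differentiable at $x$. Rademacher's theorem and dominated convergence give (7).

Scaling $U$ scales (7), so let $U$ be the frame of the simplex. Then $\sigma(u_i)\le a_i$. Where the gradient is $g_j$, (3) gives $b_i=0$ for all $i\ne j$, and the integrand vanishes. ∎

### 3.2. The loop lemma

**Lemma 4.** *Loop Lemma: Let $\pi\in M$ be the midpoint of valid functions $\pi_1,\pi_2$, and suppose $\delta=\delta_U(\pi)$ is finite. Then there is $\lambda\in[-1,1]$ such that $\theta=\frac12(\pi_1-\pi_2)-\lambda\pi$ satisfies*
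$$\int_G|\theta(x+su_i)-\theta(x)|\,dx\le4\delta|s|\qquad\text{for all real }s\text{ and all }i.$$

*Proof.* Put $\varphi=\frac12(\pi_1-\pi_2)$. Since $\pi\pm\varphi$ are minimal, $|\varphi|\le\pi$ and $|\Delta\varphi|\le\Delta\pi$. For each $h$ we can therefore choose $\lambda_h\in[-1,1]$ with
$$\sum_i\varphi(hu_i)=\lambda_h\sum_i\pi(hu_i).$$
Put $\theta_h=\varphi-\lambda_h\pi$. Then $|\Delta\theta_h|\le2\Delta\pi$.

Fix $x$. On the $k$ steps counted in $d_h(x)$, the absolute values of $\Delta\theta_h(x_i,hu_i)$ add up to at most $2d_h(x)$. By (6) and the choice of $\lambda_h$, the values on all $k+1$ steps sum to zero. So the remaining step is controlled too, and
$$|\Delta\theta_h(x_i,hu_i)|\le2d_h(x)\qquad\text{for every }i .$$
Integrating and using translation invariance gives $\int_G|\Delta\theta_h(x,hu_i)|\,dx\le2I_h(\pi)$.

Without the absolute value, this integral equals $\theta_h(hu_i)$. Hence $|\theta_h(hu_i)|\le2I_h(\pi)$ as well. Since $\theta_h(x+hu_i)-\theta_h(x)=\theta_h(hu_i)-\Delta\theta_h(x,hu_i)$, we conclude that
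$$\int_G|\theta_h(x+hu_i)-\theta_h(x)|\,dx\le4I_h(\pi).$$

For $s>0$ and $n=\lfloor s/h\rfloor$, the triangle inequality now gives
$$\int_G|\theta_h(x+nhu_i)-\theta_h(x)|\,dx\le4s\,I_h(\pi)/h .$$
Let $h\to0$ along a sequence on which $I_h(\pi)/h\to\delta$ and $\lambda_h$ converges to some $\lambda$. Then $nh\to s$ and $\theta_h\to\theta$ uniformly, and $\theta$ is continuous by (2). This proves the claim for $s>0$. Translation invariance gives it for $s<0$. ∎

### 3.3. The defect theorem

Let $c_U$ be the least number such that each unit vector $e_j$ can be written as $\sum_i t_iu_i$ with $\sum_i|t_i|\le c_U$.

**Theorem 3.** *Defect Theorem: Let $U$ be a frame. Let $\pi$ be any continuous minimal function, and suppose $\pi=\frac12(\pi_1+\pi_2)$ with $\pi_1,\pi_2$ valid. Then for $0<r\le1$,*
$$\|\pi_1-\pi_2\|\le8\,\omega(r)+4k\,c_U\,\delta_U(\pi)\,r^{1-k}.\tag{8}$$
*In particular:*

*(a) If $\delta_U(\pi)=0$, then $\pi$ is extreme.*

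*(b) If $k=1$, then $\|\pi_1-\pi_2\|\le4\delta(\pi)$.*

*(c) If $\pi(y)\le L|y|$ for all $y$, then $\|\pi_1-\pi_2\|\le(8+4kc_U)\,L^{1-1/k}\,\delta_U(\pi)^{1/k}$.*

*Proof.* We may assume $\delta=\delta_U(\pi)$ is finite. Take $\lambda$ and $\theta$ from the Loop Lemma. Expressing $e_j$ in the frame gives
$$\int_G|\theta(z+re_j)-\theta(z)|\,dz\le4c_U\delta r.\tag{9}$$

Let $\bar\theta(x)=r^{-k}\int_{[0,r]^k}\theta(x+y)\,dy$. Since $\theta=\frac{1-\lambda}2\pi_1-\frac{1+\lambda}2\pi_2$, inequality (2) gives $\|\bar\theta-\theta\|\le2\omega(r)$. The function $\bar\theta$ is continuously differentiable, with
$$\partial_j\bar\theta(x)=r^{-k}\int_{Y_j}\bigl(\theta(x+y+re_j)-\theta(x+y)\bigr)\,dy,$$
where $Y_j$ is the face $y_j=0$ of $[0,r]^k$. For $k=1$ the integral means evaluation at $y=0$.

As $y$ runs over $Y_j$ and $t$ over $[0,1]$, the points $x+y+te_j$ cover almost every point of $G$ at most once. So (9) gives, for every $x$,
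$$\int_0^1|\partial_j\bar\theta(x+te_j)|\,dt\le4c_U\delta r^{1-k}.$$
Write $\operatorname{osc}$ for maximum minus minimum. On a circle, the oscillation of a function is at most half its total variation. Changing one coordinate at a time, we get $\operatorname{osc}\bar\theta\le2kc_U\delta r^{1-k}$. Therefore
$$\operatorname{osc}\theta\le4\omega(r)+2kc_U\delta r^{1-k}.$$

Now $\theta(0)=0$ and $\theta(f)=-\lambda$, so
$$\tfrac12\bigl(\pi_1(x)-\pi_2(x)\bigr)=\theta(x)-\bigl[\pi(x)\theta(f)+(1-\pi(x))\theta(0)\bigr].$$
The bracket is a convex combination of values of $\theta$. Hence $\|\pi_1-\pi_2\|\le2\operatorname{osc}\theta$, which gives (8).

For (a) and (b), let $r\to0$, noting that $c_U=1$ for $U=(1,-1)$. For (c) with $0<\delta\le L$, take $r=(\delta/L)^{1/k}$. If $\delta>L$, the right side of (c) exceeds $L$, and $L\ge\pi(f)=1\ge\|\pi_1-\pi_2\|$. ∎

**Corollary 1.** *Every Lipschitz minimal function with simplex slopes is extreme.*

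This follows from the Gradient Lemma and part (a). The sets on which the different gradients occur need only be measurable.

*Example 1.* Let $k=1$, and let $\pi$ be a piecewise linear minimal function with any number of slopes, the largest being $s^+$ and the smallest $s^-$. By (7),
$$\delta(\pi)=\int_0^1\min\{s^+-\pi'(x),\ \pi'(x)-s^-\}\,dx .$$
If the intermediate slopes occupy total length $\mu$, then any two valid functions with midpoint $\pi$ differ by at most $2\mu(s^+-s^-)$. The number of pieces does not enter.

## 4. Families of facets

### 4.1. A basic function

From now on we fix the simplex $g_0=-(1,\dots,1)$, $g_1=e_1,\dots,g_k=e_k$, and put
$$\psi(y)=\max_i g_i\cdot y,\qquad \gamma(x)=\min_{z\in\mathbb Z^k}\psi(x-z).$$
Since the $g_i$ sum to zero, $|y|/k\le\psi(y)\le k|y|$ and $\psi(y)+\psi(-y)\ge|y|$. The function $\gamma$ is periodic and subadditive. It is positive on $G\setminus\{0\}$ and equals $\psi$ near $0$.

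For $S>0$, let $F_S$ be the class of piecewise linear functions on $G$ whose gradients lie among $Sg_0,\dots,Sg_k$. It contains $S\gamma$. It is closed under translation, addition of constants, finite minima and maxima, and the *reflection* $w^\dagger(x)=1-w(f-x)$. Every $w\in F_S$ satisfies
$$w(x+y)-w(x)\le S\gamma(y)\qquad\text{for all }x,y.\tag{10}$$
Condition (10) is itself preserved by the same operations.

**Lemma 5.** *Odd Function Lemma: Let $\kappa=k/(k+1)$ and $\zeta=-(1,\dots,1)/(k+1)$. Then $\tau(x)=\gamma(x+\zeta/2)-\kappa/2$ is odd, and $\|\tau\|\le\frac12$.*

The proof is in Appendix B. It follows that for each integer $n\ge1$,
$$R_{S,n}(x)=\tfrac12+\tfrac Sn\,\tau\bigl(n(x-f/2)\bigr)$$
is a symmetric member of $F_S$ that stays within $S/(2n)$ of $\frac12$.

### 4.2. Capping

We write $\operatorname{med}$ for the pointwise median of three functions. It is built from minima and maxima, and it commutes with reflection.

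**Lemma 6.** *Capping Lemma: Suppose $S\gamma(f)\ge1$, and let $v$ be symmetric and satisfy (1) and (10). Put $A=S\gamma$. Then*
$$\operatorname{cap}_S v=\operatorname{med}(A,v,A^\dagger)=\min\{A,\max\{v,A^\dagger\}\}$$
*is minimal and satisfies (10). If $v\in F_S$, then $\operatorname{cap}_Sv$ belongs to $F_S$ and is a facet.*

*Proof.* Subadditivity of $\gamma$ gives $A(x)+A(f-x)\ge1$. So $A\ge A^\dagger$, and the two formulas agree. Call the resulting function $w$. It satisfies (10). It is symmetric, because reflection fixes $v$ and exchanges $A$ and $A^\dagger$.

We check (1). Let $x+y+z=f$. If $w=A$ at one of the three points, say at $x$, then (10) gives
$$w(y)+w(z)=1-\bigl(w(x+y)-w(y)\bigr)\ge1-w(x).$$
Otherwise $w\ge v$ at all three points, and (1) for $v$ applies.

So $w$ is subadditive. It is bounded and $w(nx)\le nw(x)$ for all $n\ge1$, so it is nonnegative. Also $w(0)\le A(0)=0$. By the Minimality Theorem, $w$ is minimal. The last assertion follows from the closure properties of $F_S$ and the Excess Theorem. ∎

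### 4.3. A construction that depends continuously on its input

The general plan is that of [7, 8]: create slack, apply a fill-in of the kind introduced in [1], and restore symmetry. A function like $\operatorname{cap}_S\frac12$ also appears in those papers. To obtain continuous dependence, we restore symmetry with a median and bring in finer grids gradually through a penalty.

**Construction 1:** Given $\pi\in M$ and $0<t\le1$, put
$$\eta=\frac t{12},\qquad w=(1-t)\pi+\frac t2,\qquad S=\frac1{\gamma(f)}+\sup_{y\in G\setminus\{0\}}\frac{\pi(y)-\eta}{\gamma(y)},\qquad\nu=\frac{kS}{\eta}.$$
Define
$$W(x)=\min_{n\ge1}\ \min_{p\in(\frac1n\mathbb Z^k)/\mathbb Z^k}\bigl[w(p)+S\gamma(x-p)+\max\{0,n-\nu-1\}\bigr],$$
$$v=\operatorname{med}(W,W^\dagger,R_{S,1}),\qquad H(\pi,t)=\operatorname{cap}_S v .$$
Finally, put $H(\pi,0)=\pi$.

**Theorem 4.** *Deformation Theorem: The map $H:M\times[0,1]\to M$ is continuous in the uniform norm, and $\|H(\pi,t)-\pi\|\le t$. For $t>0$, the function $H(\pi,t)$ is a piecewise linear facet belonging to $F_S$.*

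*Proof.* (A) *The fill-in.* The quotient in the definition of $S$ is negative near $0$ and positive at $f$. So its supremum is finite and positive. We have $S\gamma(f)\ge1$ and $\pi\le\eta+S\gamma$. By subadditivity of $\pi$,
$$w(x)-w(p)\le\eta+S\gamma(x-p)\qquad\text{for all }x,p.\tag{11}$$
Thus every term in the definition of $W(x)$ is at least $w(x)-\eta$.

For $n=\lceil\nu\rceil$ there is no penalty, and some grid point $p$ has $|x-p|\le1/(2n)$. Then $S\gamma(\pm(x-p))\le\eta/2$. By (11), with $x$ and $p$ exchanged, this term is at most $w(x)+2\eta$, which is less than 1. Terms with $n\ge\nu+2$ are at least 1 and can be omitted. So $W$ is a finite minimum, $W\in F_S$, and $\|W-w\|\le2\eta$.

(B) *The facet property.* Since $w$ is symmetric, also $\|W^\dagger-w\|\le2\eta$. The function $v$ is symmetric, belongs to $F_S$, and lies pointwise between $W$ and $W^\dagger$. Hence $\|v-w\|\le t/6$.

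If $x+y+z=f$, then $w(x)+w(y)+w(z)\ge1+t/2$. So $v$ satisfies (1), and the Capping Lemma shows that $H(\pi,t)$ is a facet in $F_S$.

(C) *Distance.* We have $\|v-\pi\|\le t/6+t/2$. With $A=S\gamma$, the bound $\pi\le\eta+A$ and symmetry give $A^\dagger-\eta\le\pi\le A+\eta$. Since
$$\min\{A,v\}\le H(\pi,t)\le\max\{v,A^\dagger\},$$
it follows that $\|H(\pi,t)-\pi\|\le t$.

(D) *Continuity.* At points with $t=0$, continuity follows from (C). Now fix $(\pi_0,t_0)$ with $t_0>0$. There is one open neighborhood of $0$ in $G$ on which $\pi<\eta$ for all $(\pi,t)$ near $(\pi_0,t_0)$. For these pairs, the supremum defining $S$ can be taken over a fixed compact set on which $\gamma$ is bounded away from zero. So $S$ and $\nu$ are continuous.

By (A), one finite list of terms then defines $W$ for all nearby $(\pi,t)$. Each term varies continuously in the uniform norm. Hence so do $W$, $v$ and $H$. ∎

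*Remark.* Parts (A)–(C) remain valid if $S$ is replaced by any larger number, with $\nu$ changed accordingly.

### 4.4. Linking any two facets

**Corollary 2.** *Linking Corollary: Any two continuous facets with the same right-hand side are joined by a curve of facets that is continuous in the uniform norm. The interior points of the curve are piecewise linear with at most $k+1$ slopes, and the curve can be kept arbitrarily close to the straight segment between its ends. The space of continuous facets is contractible.*

*Proof.* For continuous facets $\pi_0,\pi_1$ and $0<\varepsilon\le1$, take
$$s\longmapsto H\bigl((1-s)\pi_0+s\pi_1,\ \varepsilon s(1-s)\bigr),\qquad0\le s\le1 .$$
By the Deformation Theorem this curve has the stated properties, and it stays within $\varepsilon/4$ of the segment.

The space of continuous facets is nonempty, since we can apply $H$ to $\operatorname{cap}_S\frac12$. With $\pi_1$ fixed, the formula above is jointly continuous in $(\pi_0,s)$, so it contracts that space to $\pi_1$. ∎

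## 5. The reach of the two inequalities

In this section $U$ is the frame of the simplex fixed in Section 4.1.

### 5.1. The rates are sharp

**Theorem 5.** *Sharpness Theorem:*

*(a) For every $k$ and $f$ there are constants $L,c>0$ and pairs of distinct facets $\pi_1,\pi_2$ whose midpoints $\pi$ satisfy $\pi(y)\le L|y|$, have arbitrarily small positive defect, and obey $\|\pi_1-\pi_2\|\ge c\,\delta_U(\pi)^{1/k}$.*

*(b) For $k=1$ and every $f$ there are a constant $c>0$, two-slope facets $\pi$ with arbitrarily large numbers $m$ of pieces, and minimal functions $\pi^*\ne\pi$, such that $\|\pi^*-\pi\|\ge c\,m\operatorname{exc}(\pi^*,\pi)$.*

*Proof.* Choose a small closed cube $D\subset G$ that avoids $0$ and $f$ and is disjoint from $f-D$. Put $E=D\cup(f-D)$. Fix $S$ so large that $S\gamma\ge1$ on $E$ and at $f$. Since $E=f-E$, capping leaves values in $[0,1]$ unchanged on $E$. Note also that any function with values in $[\frac13,\frac23]$ satisfies (1).

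(a) Fix $n\ge6S$ so large that the interior of $D$ contains a point $p$ with $n(p-f/2)+\zeta/2\in\mathbb Z^k$. Put $R=R_{S,n}$. Then $\|R-\frac12\|\le\frac1{12}$, and $R(p+y)=R(p)+S\psi(y)$ for small $y$.

For small $\varepsilon>0$, change $R$ on the cube $|y|\le\varepsilon/S$ around $p$ to
$$\tilde R(p+y)=R(p)+\max\{S\psi(y),\ \varepsilon-S\psi(-y)\}.$$
Make the reflected change around $f-p$, and put $\tilde R=R$ elsewhere. Since $\psi(y)+\psi(-y)\ge|y|$, nothing changes on the boundaries of the two cubes. So $\tilde R$ is a symmetric member of $F_S$ with values in $[\frac13,\frac23]$.

By the Capping Lemma, $\pi_1=\operatorname{cap}_SR$ and $\pi_2=\operatorname{cap}_S\tilde R$ are facets, and $\|\pi_1-\pi_2\|=\varepsilon$. Their midpoint $\pi$ satisfies $\pi(y)\le kS|y|$.

We estimate its defect by (7). We have $\sigma(u_i)\le Sa_i$, so $\sum_ib_i=\sum_i\sigma(u_i)\le S$. Outside the two cubes the gradient of $\pi$ is almost everywhere one of the $Sg_j$, and the integrand vanishes. Therefore
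$$\delta_U(\pi)\le2S(2\varepsilon/S)^k .$$
The defect is positive by the Defect Theorem. Letting $\varepsilon\to0$ proves (a).

(b) Here $\gamma$ is the distance to $\mathbb Z$. Fix a nonzero $S$-Lipschitz function $\chi$ supported in $E$, with $\chi(f-x)=-\chi(x)$ and $\|\chi\|\le\frac16$. For large $n$ put
$$\eta=\frac S{2n}<\frac16,\qquad\pi=\operatorname{cap}_SR_{S,n},\qquad\pi^*=\operatorname{cap}_S\bigl(\tfrac12+\chi\bigr).$$
The function $R_{S,n}$ has $2n$ pieces on the circle, and it agrees with $\pi$ on $D$. The two caps have two pieces each. So the number $m$ of pieces of $\pi$ lies between two positive multiples of $n$. Also $\|\pi^*-\pi\|\ge\|\chi\|-\eta$, while $|\pi^*-\pi|\le\eta$ outside $E$. It suffices to show that the excess is at most $4\eta$.

Take a path on $\pi$. Call an element $x$ of it *small* if $\pi(x)=S\gamma(x)$, and *large* otherwise. On small elements $\pi^*\le\pi$. A large element has $\pi(x)\ge R_{S,n}(x)\ge\frac12-\eta>\frac13$, so the path has at most two large elements.

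*Case 1: no large element.* The $\pi^*$-cost is at most 1.

*Case 2: one large element $x$.* The small elements sum to $f-x$, so $S\gamma(f-x)\le1-\pi(x)<1$. Hence $x\notin E$, and the $\pi^*$-cost is at most $1+\eta$.

*Case 3: two large elements $x,y$.* The small elements cost at most $2\eta$ in total, so $S\gamma(f-x-y)\le2\eta$. By symmetry and (10), and because $\gamma$ is even,
$$\pi^*(x)+\pi^*(y)-1=\pi^*(x)-\pi^*(f-y)\le2\eta .$$
The $\pi^*$-cost is at most $1+4\eta$. ∎

### 5.2. A typical minimal function

A subset of $M$ is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem such a set is dense. The method below is the classical category argument, as used for nowhere differentiable functions [10] and for extremal solutions of differential inclusions [11].

**Theorem 6.** *Category Theorem: For every $k$ and $f$, there is a residual set of functions $\pi\in M$ that (i) have $\delta_U(\pi)=0$ and so are extreme, (ii) are nowhere differentiable, and (iii) are not facets.*

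*Proof.* It suffices to treat the three properties separately.

(i) For fixed $h$, $I_h(\pi)$ is continuous in $\pi$. So the set of $\pi$ with $I_h(\pi)<h/n$ for some $0<h<1/n$ is open. By the Gradient Lemma it contains every $H(\pi,t)$ with $t>0$, so it is dense. A function lying in all these sets has zero defect.

(ii) Let $C_n$ be the set of $\pi\in M$ for which some $x$ satisfies $|\pi(x+y)-\pi(x)|\le n|y|$ for all $y$. It is closed, because $G$ is compact. Every $\pi\in M$ that is differentiable somewhere lies in some $C_n$.

A member of $F_S$ has, at every point, a one-sided derivative of absolute value at least $S$ in the direction $(1,\dots,1)$. So it lies outside $C_n$ when $S>n$. By the remark after the Deformation Theorem, the complement of $C_n$ is dense.

(iii) Let $K_n$ be the set of points of $G$ at distance at least $1/n$ from $0$. Let $V_n$ consist of those $\pi\in M$ that are positive on $K_n$ and satisfy (1) strictly whenever $x,y,z\in K_n$. It is open by compactness. For large $S$ we have $\operatorname{cap}_S\frac12\ge\frac12$ on $K_n$. Thus $(1-t)\pi+t\operatorname{cap}_S\frac12\in V_n$ for all $\pi\in M$ and $0<t\le1$, and $V_n$ is dense.

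Let $\pi$ lie in every $V_n$, and consider a path with at least three nonzero elements. Let $x,y$ be two of them and let $z$ be the sum of the rest. If $z\ne0$, the cost is at least $\pi(x)+\pi(y)+\pi(z)>1$. If $z=0$, the cost exceeds $\pi(x)+\pi(y)=1$.

So each path on $\pi$ has at most two nonzero elements, and such a path lies on every minimal function. Since $M$ has more than one element, by Theorem 5, $\pi$ is not a facet. ∎

Parts (i) and (ii) show that the Defect Theorem applies where no condition on gradients can. Part (iii) shows that "extreme" cannot be replaced by "facet" in Theorem 3(a).

## 6. Challenges

### 6.1. Best constants

Theorem 5 settles the exponent in the Defect Theorem and, for one row, the order of the constant in the Excess Theorem. We do not know the best constant in Theorem 3(b). For several rows, it would be useful to bound $N$ efficiently from a description of $\pi$.

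### 6.2. Simpler curves of facets

Along the curves of Corollary 2, the number of pieces need not stay bounded near the two ends. Which pairs of piecewise linear facets can be linked with a bounded number of pieces throughout, as in the example of [2]?

### 6.3. Discontinuous functions

The slope defect makes sense for measurable functions, but our passage from integral bounds to pointwise bounds uses continuity. A version for functions with jumps would have to control the values on the jump set separately.

## Appendices

### Appendix A – Proof of the Chain Lemma

Cover $Q'=[-1,2]^k$ by finitely many closed full-dimensional polyhedra, on each of which $\pi(x)=g_i\cdot x+b$ for some $i$ and $b$.

Fix $j$. By (3), the numbers $\xi_i=(g_j-g_i)\cdot x$, for $i\ne j$, are the coordinates of $x$ in the basis $\{u_i:i\ne j\}$. Where a piece of gradient $g_j$ meets a piece of gradient $g_i$, continuity forces $\xi_i$ to take one of finitely many values.

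Choose a finite grid of hyperplanes $\xi_i=\text{constant}$ that includes all these values. Make it extensive and fine enough that its closed boxes meeting $Q$ cover $Q$ and lie in $Q'$. In the interior of such a box, no piece of gradient $g_j$ meets a piece of another gradient. The interior is connected, so the gradient is $g_j$ either throughout it or nowhere in it. Keep the boxes of the first kind.

Do this for every $j$. The kept boxes cover almost all of $Q$. They are closed and finite in number, so they cover $Q$. Within a kept box, any two points are joined by $k$ tight segments parallel to its edges. Since $Q$ is connected, any two points of $Q$ are linked by a sequence of distinct kept boxes in which consecutive boxes meet. We may therefore take $N$ to be $k$ times the number of kept boxes. ∎

### Appendix B – Proof of the Odd Function Lemma

The map $z\mapsto(g_0\cdot z,\dots,g_k\cdot z)$ carries $\mathbb Z^k$ onto the integer vectors of length $k+1$ with sum zero. Hence $\gamma(x)\le t$ exactly when there are integers $n_i\ge g_i\cdot x-t$ with sum zero. That is,
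$$\gamma(x)\le t\iff\sum_{i=0}^k\lceil g_i\cdot x-t\rceil\le0.\tag{B1}$$

We have $g_0\cdot\zeta=\kappa$, and $g_i\cdot\zeta=\kappa-1$ for $i\ge1$. If none of the numbers $g_i\cdot x-t$ is an integer, then
$$\sum_i\lceil g_i\cdot(\zeta-x)-(\kappa-t)\rceil=-k+\sum_i\lceil t-g_i\cdot x\rceil=1-\sum_i\lceil g_i\cdot x-t\rceil .$$
By (B1), for all but countably many $t$ we have $\gamma(\zeta-x)\le\kappa-t$ if and only if $\gamma(x)>t$. Therefore
$$\gamma(x)+\gamma(\zeta-x)=\kappa .$$
Replacing $x$ by $x+\zeta/2$ shows that $\tau$ is odd. The identity also gives $0\le\gamma\le\kappa$, so $\|\tau\|\le\kappa/2\le\frac12$. ∎
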